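\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib}
\usepackage[margin=1in]{geometry}
\def\EE{\mathbb{E}}
\def\mR{\mathbb{R}}
\def\cC{\mathcal{C}}
\def\cD{\mathcal{D}}
\def\cE{\mathcal{E}}
\def\cG{\mathcal{G}}
\def\cN{\mathcal{N}}
\def\cT{\mathcal{T}}
\def\op{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sech}{sech}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}

\begin{document}

\title{Optimal Clustering for Parsimonious Gaussian Cluster-Weighted Models with Many Responses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The exact limiting minimax misclassification rate is obtained for Gaussian cluster-weighted models in which the numbers of covariates and responses grow with the sample size $N$. Two equally weighted components with known pooled moments are considered. They may differ in their means, their regression coefficients, and the volume, shape, and orientation of their covariance matrices. The optimal rate is given by a scalar equation, which a block of parameters enters only through its dimension $k_b$ and its separation $\delta_b$. Clustering better than chance is possible if and only if $\sum_b N\delta_b^2/k_b$ exceeds one in the limit. A cross-fitted algorithm comes arbitrarily close to the optimal rate in polynomial time. The gains due to parsimony, to a multivariate response, and to the distribution of the covariates are thereby quantified exactly.
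\end{abstract}

\section{Introduction}

Cluster-weighted models \citep[CWMs;][]{gersh,ingrassia} describe each cluster by a distribution for the covariates and a regression for the response. \citet{dang} allowed the response to be multivariate and imposed the eigen-decomposed structures of \citet{celeux} on both covariance matrices. Their experiments suggest that clustering improves when the regression structure and the covariate distribution are used together, and when needless parameters are removed. Classical asymptotics cannot measure the effect of parsimony, because every consistent fit has the same limiting error when the dimension is fixed. A theory is needed in which the number of parameters is comparable to the sample size, or larger.

Such a theory exists for clusters that differ only in their means. The Bayes-optimal performance was predicted by \citet{lesieur} and established by \citet{miolane} and \citet{lelarge}. \citet{behne} allowed groups of coordinates with different signal strengths, and thresholds that add over data sources appear in \citet{deshpande}. Minimax results for location mixtures include \citet{ndaoud} and \citet{chakraborty}. Mixtures of regressions with a fixed number of responses fall within the theory of single- and multi-index models \citep{barbier,mondelli,tan,troiani}, where the covariates have one distribution for all clusters. For clusters with different covariance matrices, particular kernel methods have been analysed \citep{couillet,kammoun}, and the error exponent is known when the separation diverges \citep{chen}. These results do not give the optimal error when a whole matrix of regression coefficients or covariances must be learned together with the labels.

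Here, that error is determined for two components. There are $p$ covariates and $d$ responses, both growing, and the sample size $N$ may range from any fixed fraction of $p+d$ upwards. The answer has the form known for location mixtures, with the linear and quadratic sufficient statistics in the role of independent Gaussian coordinates. Gaussian equivalence of this kind is known in supervised problems \citep{saeed}, including some with quadratic features and a proportional number of observations \citep{maillard,xu}. In the present problem the labels are hidden, the parameter changes the law of the features, and the features may far outnumber the observations. The result is also minimax, and it is attained by an efficient algorithm.

The lower bound follows the cavity method of statistical physics. The algorithm borrows its correction term from approximate message passing \citep{bayati} and its sample splitting from cross-fitting \citep{chernozhukov}. The main new tool is an orthogonality property of cross-fitted sums. It needs neither independent coordinates nor any stability of the preceding estimates, so every stage can reuse almost the whole sample.

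Sections~\ref{sec:cwm} and~\ref{sec:pars} set out the model and its parsimonious versions. The main theorem is stated in Section~\ref{sec:opt}, and the algorithm is developed in Section~\ref{sec:inf}. Consequences and limitations are taken up in Sections~\ref{sec:ill} and~\ref{sec:disc}. The longer proofs are collected in the appendices.

\section{Cluster-Weighted Models}\label{sec:cwm}

Consider a Gaussian CWM with two components of weight $1/2$, labelled by $z\in\{-1,1\}$. Each component is a Gaussian law in dimension $D=p+d$. The average of the two mean vectors and the average of the two covariance matrices are taken as known. These averages are used to standardize the covariates and to replace the responses by standardized regression residuals. The resulting vector $w=(x',y')'$ satisfies
\begin{equation}\label{eq:model}
w\mid z\sim\cN(zm,\,I+z\Theta),\qquad
m=\begin{pmatrix}\mu_X\\ \mu_Y\end{pmatrix},\qquad
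\Theta=\begin{pmatrix}A_X&B\\ B'&A_Y\end{pmatrix}.
\end{equation}
In cluster-weighted form, $x\mid z\sim\cN(z\mu_X,I+zA_X)$ and
\[
y\mid x,z\sim\cN\bigl(z\mu_Y+zB'(I+zA_X)^{-1}(x-z\mu_X),\ I+zA_Y-B'(I+zA_X)^{-1}B\bigr).
\]
The unknown parameter is $\theta=(m,\Theta)$.

Let $(z_i,w_i)$, $i=1,\ldots,N$, be independent draws from \eqref{eq:model}. Each label is disclosed independently with probability $\eta\in[0,1)$. Put $s_i=z_i$ if the label is disclosed and $s_i=0$ otherwise. Clustering is the case $\eta=0$, and the loss of a classification $\hat z$ is then the smaller of the fractions misclassified by $\hat z$ and by $-\hat z$. Model-based classification is the case $\eta>0$, and the loss is then the number of misclassified unlabelled observations divided by $(1-\eta)N$.

\section{Parsimonious Models}\label{sec:pars}

Let $H$ be the space of pairs $u=(v,V)$, where $v\in\mR^D$ and $V$ is a symmetric $D\times D$ matrix. Equip it with the inner product
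\[
u\cdot\tilde u=v'\tilde v+\tfrac12\tr(V\tilde V)
\]
and the associated norm $\|u\|$. Write $\|u\|_\op$ for the operator norm of $V$. The sufficient statistic
\[
T(w)=(w,\ ww'-I)\in H
\]
has mean zero and identity covariance when $\theta=0$. Put $T_i=T(w_i)$.

The space $H$ is the orthogonal sum of the nine \emph{elementary subspaces} in Table~\ref{tab}. In the nomenclature of \citet{dang}, the EEE-EEE model is exactly the constraint $A_X=A_Y=0$, the VVV-EEE model is $A_X=0$, and the VVV-VVV model is unconstrained. The terms volume, shape, and orientation describe the first-order effect of the corresponding parts of $A_X$ and $A_Y$.

\begin{table}[htb]
\caption{The elementary subspaces and their dimensions.}\label{tab}
\begin{tabular*}{\textwidth}{@{\extracolsep{\fill}}llcc}
\hline
Clusters differ in & Part of $\theta$ & Covariates & Responses\\
\hline
Mean & $\mu_X$ or $\mu_Y$ & $p$ & $d$\\
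Volume & scalar part of $A_X$ or $A_Y$ & $1$ & $1$\\
Shape & traceless diagonal part of $A_X$ or $A_Y$ & $p-1$ & $d-1$\\
Orientation & off-diagonal part of $A_X$ or $A_Y$ & $p(p-1)/2$ & $d(d-1)/2$\\
Regression & $B$ & \multicolumn{2}{c}{$pd$}\\
\hline
\end{tabular*}
\end{table}

A parsimonious model is specified by a fixed non-empty collection of mutually orthogonal \emph{blocks} $H_b$, each a sum of elementary subspaces. Block $b$ has dimension $k_b$ and is assigned a \emph{separation} $\delta_b>0$. The projection of $u$ on $H_b$ is written $u_b$. As $N\to\infty$, it is assumed that
\begin{equation}\label{eq:regime}
r=\min(p,d)\to\infty,\qquad D=O(N),\qquad
\frac{k_b}{N\delta_b^2}\to a_b,\qquad \frac1{\delta_b}\to c_b,
\end{equation}
where $a_b,c_b\in[0,\infty)$ and $a_b+c_b>0$. Thus $k_b$ may be negligible relative to $N$ (when $a_b=0$), proportional to $N$, or much larger than $N$ (when $c_b=0$). The parameter set is
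\[
\cT_N=\Bigl\{\theta\in\textstyle\bigoplus_bH_b:\ \bigl|\|\theta_b\|^2/\delta_b-1\bigr|\le\varepsilon_N\text{ for all }b,\ \ \|m\|\le K,\ \ \|\Theta\|_\op\le\varepsilon_N\Bigr\}.
\]
Here, $K$ is any sufficiently large constant, and $\varepsilon_N\to0$ is any sequence with $\varepsilon_N\ge r^{-1/5}$. The last constraint says that the difference between the covariance matrices is spread over many directions.

\section{Optimal Clustering}\label{sec:opt}

Let $Z$ be standard normal, with distribution function $\Phi$. For $\Gamma\ge0$ and $q,t\in(0,1]$, define
\[
F(\Gamma)=\EE\tanh(\Gamma+\sqrt\Gamma Z),\qquad
\gamma_t(q)=\sum_b\frac{q}{a_b/t+c_bq},\qquad
\lambda=\sum_b\frac1{a_b}\in(0,\infty].
\]
Write $\gamma=\gamma_1$, so that
\begin{equation}\label{eq:gamma}
\gamma(q)=\lim_{N\to\infty}\sum_b\delta_b\,\frac{Nq\delta_b}{k_b+Nq\delta_b}.
\end{equation}
The optimal error is governed by the equation
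\begin{equation}\label{eq:fp}
q=\eta+(1-\eta)F(\gamma(q)).
\end{equation}

Its solutions are easily described. A Gaussian change of measure gives
\[
F(\Gamma)=\EE\tanh^2(\Gamma+\sqrt\Gamma Z)=1-e^{-\Gamma/2}\,\EE\sech(\sqrt\Gamma Z)=1-\EE e^{-\Gamma(1+U^2)/2},
\]
where $U$ has characteristic function $\sech$ and hence variance one. Thus $F$ is increasing and strictly concave, with $F(0)=0$ and $F'(0)=1$. The right-hand side of \eqref{eq:fp} is therefore non-decreasing in $q$, and its ratio to $q$ is strictly decreasing. This ratio is below one at $q=1$. As $q\downarrow0$, it tends to $\infty$ if $\eta>0$ and to $\lambda$ if $\eta=0$.

It follows that \eqref{eq:fp} has a positive solution $q_\eta$ exactly when $\eta>0$ or $\lambda>1$. This solution is unique, and iteration from any positive value converges to it. Put $\Gamma_\eta=\gamma(q_\eta)$ in these cases, and $\Gamma_0=0$ if $\lambda\le1$. By monotonicity, $\Gamma_\eta\to\Gamma_0$ as $\eta\downarrow0$.

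Let $R_N(\eta)$ be the infimum, over all procedures, of the largest expected loss on $\cT_N$.

\begin{Thm}\label{thm:main}
Under \eqref{eq:regime}, for every $\eta\in[0,1)$,
\[
\lim_{N\to\infty}R_N(\eta)=\Phi\bigl(-\sqrt{\Gamma_\eta}\bigr).
\]
In particular, $\lim R_N(0)<1/2$ if and only if
\[
\lambda=\lim_{N\to\infty}\sum_b\frac{N\delta_b^2}{k_b}>1.
\]
Moreover, for every $\epsilon>0$, there is an algorithm using $O(N^4)$ arithmetic operations whose expected loss is at most $\Phi(-\sqrt{\Gamma_\eta})+\epsilon$, uniformly on $\cT_N$, for all large $N$.
\end{Thm}
\begin{proof}
The algorithm and the upper bound occupy Section~\ref{sec:inf}. For the lower bound, see Appendix~\ref{app:lower}.
\end{proof}

In the operation count, an eigen-decomposition is charged cubic cost, and only the constant depends on $\epsilon$. Formula \eqref{eq:gamma} has a simple reading. If $\theta$ were known, block $b$ would contribute its full separation $\delta_b$. Having to learn the block reduces this by the factor $Nq\delta_b/(k_b+Nq\delta_b)$, where $Nq$ is the effective number of labelled observations.

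\section{Inference}\label{sec:inf}

Fix an arbitrary sequence $\theta\in\cT_N$; uniformity follows because the sequence is arbitrary. Call a random vector $u\in H$ \emph{$\Gamma$-calibrated} if, in probability,
\[
u\cdot\theta\to\Gamma,\qquad\|u\|^2\to\Gamma,\qquad\|u\|_\op\to0.
\]
For an observation independent of such a $u$, the discriminant score $u\cdot T(w)$ is asymptotically distributed as $z\Gamma+\sqrt\Gamma Z$ (Lemma~\ref{lem:basic}). Its sign therefore has limiting error $\Phi(-\sqrt\Gamma)$ when $\Gamma>0$.

\subsection{Parameter Updates}\label{sec:update}

A score $h$ and a label indicator $s$ are turned into a soft label by one of two rules. The \emph{posterior rule} is $f(h,s)=s$ for $s\ne0$ and $f(h,0)=\tanh h$. The \emph{linear rule} is $f(h,s)=h$. Evaluating at $h=z\Gamma+\sqrt\Gamma Z$, put
\[
\alpha=\EE(zf),\qquad\nu=\EE f^2,\qquad\tau=\EE\,\partial_hf,\qquad q=\alpha^2/\nu.
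\]
The posterior rule has $\alpha=\nu=q=1-\tau=\eta+(1-\eta)F(\Gamma)$, where $\eta=1$ is also allowed. The linear rule has $\alpha=\Gamma$ and $q=\Gamma/(1+\Gamma)$.

Take a fixed number of disjoint groups $I_1,\ldots,I_J$ of $n$ observations each, with $Jn/N\to t>0$. Given vectors $u_1,\ldots,u_J$, define $u^+=\sum_bu_b^+$ by
\begin{equation}\label{eq:update}
u_b^+=\frac{\alpha}{\nu a_b/t+\alpha^2c_b}\;\frac1{Jn\delta_b}\sum_{j=1}^J\sum_{i\in I_j}\bigl\{f(u_j\cdot T_i,s_i)\,T_i-\tau u_j\bigr\}_b .
\end{equation}
This resembles an expectation-maximization step. The differences are that each block is shrunk separately, each group is scored by its own vector, and $\tau u_j$ is subtracted.

\begin{Thm}\label{thm:update}
Suppose that $\alpha>0$, and that each $u_j$ is $\Gamma$-calibrated and is a function of the observations outside $I_j$ and of independent randomization. Then $u^+$ is $\gamma_t(q)$-calibrated.
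\end{Thm}
\begin{proof}
See Appendix~\ref{app:update}.
\end{proof}

The update is iterated as follows. Suppose that a $\Gamma$-calibrated vector $u_S$ is available for every set $S$ of $J_0$ groups, and that $u_S$ uses no group outside $S$. For every set $S$ of $J_0+1$ groups, define $u_S$ by applying \eqref{eq:update} to the groups in $S$, with $u_j=u_{S\setminus\{j\}}$. This is one \emph{round}. Theorem~\ref{thm:update} applies to any fixed number of successive rounds, each of which costs $O(ND^2)$ operations.

\subsection{Initialization}\label{sec:init}

If $\eta>0$, the rounds can start from zero. Suppose instead that $\eta=0$ and $\lambda>1$. Fix $t<t_0<1$ with $t\lambda>1$, and put $\zeta=(t_0-t)/4$. From a sample of size at least $t_0N$, take four disjoint sets: a pilot set of size $n_0=\lfloor\kappa N\rfloor$, where $0<\kappa\le\zeta$; a main set of size $\lfloor(t+\zeta)N\rfloor$; and two validation sets of size $n_1=\lfloor\zeta N\rfloor$. For a set $I$ of observations, write
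\[
\rho_I(u,\tilde u)=\frac1{|I|}\sum_{i\in I}(u\cdot T_i)(\tilde u\cdot T_i)-u\cdot\tilde u .
\]

\begin{enumerate}
\item Treat the pilot labels as disclosed, and apply \eqref{eq:update} to the pilot set with $J=1$ and $u_1=0$. From this vector, run a fixed number of rounds of the linear rule on the main set. The final vector is a linear function of the pilot labels. Let $\cE\subset H$ be the range of this linear map. It has dimension at most $n_0$ and is computed without knowing any label.
\item Let $U_i$ be the projection of $T_i$ on $\cE$, replaced by zero if its squared norm exceeds $(n_0n_1)^{1/2}$. Let $(v,V)$ be a leading unit eigenvector of $\sum_iU_i\otimes U_i$, summed over the first validation set.
\item Form $D+1$ candidates. One is $(v,V)$ with all eigenvalues of $V$ of modulus above $\sqrt{\varepsilon_N}$ set to zero. The others are $(e,0)$, for $e$ in an orthonormal eigenbasis of $V$. Select the candidate $u$ with the largest value $\hat\rho=\rho_I(u,u)$ on the second validation set.
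\item For a constant $\Gamma_*>0$ and an independent uniform unit vector $e\in\mR^D$, return
\[
u_*=\Gamma_*\hat\rho^{-1/2}u+\bigl(\Gamma_*-\Gamma_*^2\|u\|^2/\hat\rho\bigr)^{1/2}(e,0),
\]
or zero if $\hat\rho<\Gamma_*$.
\end{enumerate}

\begin{Thm}\label{thm:init}
The constants in this procedure can be chosen, independently of $N$ and $\theta$, so that $\operatorname{sign}(u_*\cdot\theta)\,u_*$ is $\Gamma_*$-calibrated.
\end{Thm}
\begin{proof}
See Appendix~\ref{app:init}.
\end{proof}

\subsection{Classification}

Fix a number $L$ of rounds and a large $J$. Form groups $I_0,\ldots,I_J$ of size $\lfloor N/(J+1)\rfloor$. A starting vector is needed for every $S\subset\{1,\ldots,J\}$ of size $J-L-1$. If $\eta>0$, take $u_S=0$.

If $\eta=0$ and $\lambda>1$, take $J$ so large that $(J-L-1)/(J+1)>t_0$, and obtain $u_S$ by applying Section~\ref{sec:init} to the groups in $S$. The signs of these vectors must be made to agree. Fix one set $S_0$ and multiply each $u_S$ by the sign of $\rho_{I_0}(u_S,u_{S_0})$. By \eqref{eq:validate} below, with probability tending to one this gives the vectors $\operatorname{sign}(u_S\cdot\theta)u_S$, up to one common sign. The latter vectors are calibrated and use no group outside $S$. The common sign does not affect the loss, because the updates are odd functions of the starting vectors.

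Now run $L$ rounds of the posterior rule. For $j\ge1$, classify $i\in I_j$ by the sign of $u_{\{1,\ldots,J\}\setminus\{j\}}\cdot T_i$. Classify the remaining observations arbitrarily. By Theorem~\ref{thm:update}, the calibration levels satisfy
\[
\Gamma^{(\ell+1)}=\gamma_{t_\ell}\bigl(\eta+(1-\eta)F(\Gamma^{(\ell)})\bigr),\qquad t_\ell=\frac{J-L+\ell}{J+1},
\]
where $\Gamma^{(0)}=0$ if $\eta>0$ and $\Gamma^{(0)}=\Gamma_*$ otherwise. The limiting expected loss is at most $\Phi(-\sqrt{\Gamma^{(L)}})+1/(J+1)$. As $J\to\infty$ and then $L\to\infty$, this tends to $\Phi(-\sqrt{\Gamma_\eta})$.

The costliest operations are the construction of $\cE$ and the projections on it, which take $O(N^2D^2)=O(N^4)$ steps. In the remaining case, $\eta=0$ and $\lambda\le1$, every classification has loss at most $1/2$. This proves the upper bound in Theorem~\ref{thm:main}.

\section{Illustrations}\label{sec:ill}

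\subsection{The Distribution of the Covariates}

For the EEE-EEE model, with blocks $\mu_X$, $\mu_Y$, and $B$, clustering is possible exactly when
\[
\lim N\left(\frac{\|\mu_X\|^4}{p}+\frac{\|\mu_Y\|^4}{d}+\frac{\|B\|_F^4}{pd}\right)>1 .
\]
For example, let $p=d=N$, $\mu_Y=0$, $\|\mu_X\|^4=0.6$, and $\|B\|_F^4=0.6N$. No method based on the covariates alone beats chance, and the regression difference would be equally useless if $\mu_X$ were zero. Together they give $\lambda=1.2$, and the clusters can be partly recovered.

\subsection{Multivariate Response}

Let $B$ be the only block, with $d\le p$. Then $\|B\|_F^2/d$ is the mean squared canonical correlation between $x$ and $y$ within a cluster, and its critical value is $\{p/(Nd)\}^{1/2}$. With $N=p/100$, for instance, the critical value is $10/\sqrt d$. Many responses thus make clustering possible with far fewer observations than covariates, even though every single response is almost pure noise. The matrix $B$ itself cannot be estimated in this regime. Under the prior of Appendix~\ref{app:lower}, its norm diverges while that of its posterior mean stays bounded.

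\subsection{Parsimony}

By the Cauchy--Schwarz inequality,
\[
\sum_b\frac{Nq\,\delta_b^2}{k_b+Nq\delta_b}\ \ge\ \frac{Nq\,(\sum_b\delta_b)^2}{\sum_bk_b+Nq\sum_b\delta_b},
\]
with equality only if $\delta_b/k_b$ is the same for all blocks. The difference between the two sides is the information lost, at a given $q$, by merging the blocks.

Suppose that the clusters differ only in $B$, and that $p$ and $d$ are of the same order. The EEE-EEE model confines this difference to $pd$ parameters. An unconstrained Gaussian mixture allows it to lie anywhere among $D(D+1)/2$ parameters. For a given separation, the optimal error depends only on $k_b/N$. The unconstrained model therefore needs asymptotically
\[
\frac{(p+d)^2}{2pd}\ \ge\ 2
\]
times as many observations to guarantee the same error.

\section{Discussion}\label{sec:disc}

The optimal error of a two-component Gaussian CWM has been reduced to the scalar equation \eqref{eq:fp}, and no gap arises between what is statistically possible and what can be computed. Differences in means, regression coefficients, and covariance structure obey the same law. This gives a quantitative basis for the modelling choices of \citet{dang}.

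Several restrictions remain. The theorem concerns the best procedure, and says nothing about maximum likelihood or model selection by information criteria. The algorithm uses the separations $\delta_b$. Only two components of equal weight are treated; with many components, a computational gap is expected even for location mixtures \citep{lesieur}. Finally, the pooled moments are assumed known. This is a substantive assumption, because there is evidence that an unknown common covariance matrix creates a computational gap of its own \citep{davis}.

\appendix
\section*{Appendix}

\section{Preliminary Estimates}

The symbol $\lesssim$ hides constants that do not depend on $N$ or $\theta$. Assumption \eqref{eq:regime} implies
\begin{equation}\label{eq:sizes}
1\lesssim\delta_b\lesssim\min(\sqrt{k_b},\sqrt N),\qquad k_b\lesssim N\delta_b^2 .
\end{equation}
If $(v_j,V_j)$ is an orthonormal basis of $H_b$, then
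\begin{equation}\label{eq:blocks}
\|u_b\|_\op\lesssim\|u\|_\op\quad(u\in H),\qquad\Bigl\|\sum_jV_j^2\Bigr\|_\op\lesssim k_b/r .
\end{equation}
The first bound holds because taking a submatrix, a diagonal, or a scalar part does not increase the operator norm. For the second, the norm is at most $2/p$, $2$, and $p-1$ for the covariate volume, shape, and orientation, and likewise for the responses. It is $\max(p,d)$ for the regression.

\begin{Lem}\label{lem:basic}
Let $\theta$ be any sequence with $\|m\|=O(1)$ and $\|\Theta\|_\op\to0$. Write $w=zm+\Sigma^{1/2}g$, where $\Sigma=I+z\Theta$ and $g\sim\cN(0,I)$, and let $T=T(w)$.
\begin{enumerate}
\item[(a)] For $u=(v,V)$ and $j\ge2$, the $L^j$ norm of $u\cdot(T-z\theta)$ is $\lesssim j\|u\|$. Also,
\begin{equation}\label{eq:second}
\EE(u\cdot T)^2=(u\cdot\theta)^2+\|Vm\|^2+\tfrac14(m'Vm)^2+\{1+o(1)\}\|u\|^2
\end{equation}
uniformly in $u$.
\item[(b)] Let $u,\tilde u$ be bounded, with $\|u\|_\op,\|\tilde u\|_\op\to0$. Given $z$, the variables $u\cdot(T-z\theta)$ and $\tilde u\cdot(T-z\theta)$ are asymptotically jointly normal, with mean zero and covariance the Gram matrix of $u,\tilde u$.
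\item[(c)] Let $\dot\ell_b$ be the gradient in $\theta_b$ of the log-density of $w$ given $z$. Then both $T_b-z\theta_b-T(g)_b$ and $\dot\ell_b-zT(g)_b$ have mean squared norm $o(k_b)$. If $k_b\to\infty$, then $\|T(g)_b\|^2/k_b\to1$ in probability.
\end{enumerate}
\end{Lem}

\begin{proof}
Direct expansion gives
\begin{equation}\label{eq:expand}
u\cdot(T-z\theta)=\tfrac12m'Vm+\bigl(\Sigma^{1/2}(v+zVm),\ \Sigma^{1/2}V\Sigma^{1/2}\bigr)\cdot T(g).
\end{equation}
Since $T(g)$ is centred with identity covariance, averaging over $z$ gives \eqref{eq:second}. The moment bound is Gaussian hypercontractivity for polynomials of degree two.

In (b), the constant in \eqref{eq:expand} tends to zero. After a rotation, the other term is $\sum_j\{x_jg_j+y_j(g_j^2-1)/2\}$, with $\max_j|y_j|\to0$ and $\sum_j(x_j^2+y_j^2/2)=\|u\|^2+o(1)$. Its log-characteristic function at $\omega$ is $-\omega^2\|u\|^2/2+o(1)$. The same applies to linear combinations of $u$ and $\tilde u$.

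For (c), \eqref{eq:expand} shows that $u\cdot\{T-z\theta-T(g)\}$ has second moment $\lesssim\|\Theta\|_\op^2\|u\|^2+\|Vm\|^2$. The derivative of the log-density in direction $u$ is
\[
z\,(\Sigma^{-1/2}v,\ \Sigma^{-1/2}V\Sigma^{-1/2})\cdot T(g),
\]
which is within $O(\|\Theta\|_\op\|u\|)$ of $zu\cdot T(g)$ in $L^2$. Sum over a basis of $H_b$ and use \eqref{eq:blocks}. Finally, the covariate mean, shape, and orientation parts of $T(g)$, and its regression part, have squared norms
\[
\|g_X\|^2,\qquad\tfrac12\sum_{j\le p}\bigl(g_j^2-\|g_X\|^2/p\bigr)^2,\qquad\tfrac12\Bigl(\|g_X\|^4-\sum_{j\le p}g_j^4\Bigr),\qquad\|g_X\|^2\|g_Y\|^2 .
\]
The response parts are analogous, and the volume parts are $O_P(1)$. The law of large numbers gives the last claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:update}}\label{app:update}

Replace $u_j$ by zero when $\|u_j\|+|u_j\cdot\theta|$ exceeds a large constant. This changes nothing with probability tending to one. All conditional moments of $f_i=f(u_j\cdot T_i,s_i)$, $i\in I_j$, are then bounded.

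Fix a block $b$ and write $k=k_b$, $\delta=\delta_b$, and $\beta=1/(N\delta)$. By \eqref{eq:sizes},
\begin{equation}\label{eq:beta}
\beta^2k\lesssim1/N,\qquad\beta\lesssim1/N .
\end{equation}
For non-random $u$, let $G(u)=\EE\{f(u\cdot T,s)T\}$. For $i\in I_j$, put
\[
\xi_i=\{f_iT_i-G(u_j)\}_b,\qquad M_j=\beta\sum_{i\in I_j}\xi_i .
\]

\paragraph{The conditional mean.}
Let $u$ be a non-random $\Gamma$-calibrated sequence. For unit vectors $e\in\mR^D$, Lemma~\ref{lem:basic}(b) shows that every limit law of $(z,s,u\cdot T,e'w)$ is invariant under a change of all signs. Since $f$ is odd and all moments are bounded, $\EE[f\{(e'w)^2-1\}]\to0$. Hence $\|G(u)\|_\op\to0$.

Let $\tilde u=\{G(u)-\alpha\theta-\tau u\}_b/\sqrt\delta$. This vector is bounded by Lemma~\ref{lem:basic}(a), and $\|\tilde u\|_\op\to0$ by \eqref{eq:blocks}. Lemma~\ref{lem:basic}(b) and Gaussian integration by parts give
\[
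\tilde u\cdot G(u)=\{\alpha+o(1)\}\,\tilde u\cdot\theta+\tau\,\tilde u\cdot u+o(1).
\]
Because $|\tilde u\cdot\theta|\lesssim\sqrt\delta$, this says that $\sqrt\delta\,\|\tilde u\|^2=o(\sqrt\delta)$. As the sequence $u$ was arbitrary,
\begin{equation}\label{eq:mean}
\|\{G(u_j)-\alpha\theta-\tau u_j\}_b\|=o_P(\sqrt\delta).
\end{equation}

\paragraph{One group.}
Given $u_j$, the $\xi_i$ with $i\in I_j$ are independent, identically distributed, and centred. By Lemma~\ref{lem:basic}(a), their covariance operator has norm $\lesssim\delta$ and trace $\lesssim k$, and
\begin{equation}\label{eq:xi}
\EE\|\xi_i\|^4\lesssim k^2,\qquad\EE(\xi_i\cdot\xi_{i'})^2\lesssim\delta k\quad(i\ne i').
\end{equation}
Consequently $\EE(M_j\cdot\theta_b)^2\lesssim\beta^2N\delta^2\to0$. The conditional mean of $\|M_j\|^2$ is $\lesssim\beta^2Nk$, and its conditional variance is $\lesssim\beta^4(Nk^2+N^2\delta k)\to0$. In particular, $\EE\|M_j\|^4\lesssim1$.

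If $a_b=0$, the conditional mean tends to zero. If $a_b>0$, then $k\to\infty$ and $\delta=o(k)$, so Lemma~\ref{lem:basic}(c) gives $\EE(\|\xi_i\|^2\mid u_j)/k\to\nu$ in probability. In both cases,
\begin{equation}\label{eq:norm}
\|M_j\|^2\to t\nu a_b/J\quad\text{in probability}.
\end{equation}

Next, let $W$ be the matrix part of $T_b$, and let $e$ be a unit vector. The $l$th coordinate of $We$ is $T\cdot u^l$, where $u^l=(0,e_le'+ee_l')_b$ and $e_l$ is the $l$th coordinate vector. By \eqref{eq:blocks}, $\sum_l\|u^l\|^2\lesssim k/r$ and $\sum_l(u^l\cdot\theta)^2\lesssim1$. Lemma~\ref{lem:basic}(a) then gives $\EE(f^2\|We\|^2)\lesssim k/r+1$. Thus the matrix part $\Xi_i$ of $\xi_i$ satisfies $\|\EE\Xi_i^2\|_\op\lesssim k/r+1$, conditionally on $u_j$. Expanding the fourth power,
\[
\EE\tr\Bigl(\beta\sum_{i\in I_j}\Xi_i\Bigr)^4\le\beta^4\bigl[n\,\EE\tr\Xi_i^4+3n^2\tr\{(\EE\Xi_i^2)^2\}\bigr]\lesssim\frac1N+\frac1r .
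\]
Hence $\|M_j\|_\op\to0$ in probability.

\paragraph{Two groups.}
The key step is to show that $M_j\cdot M_{j'}\to0$ for $j\ne j'$, although each sum depends on the observations in the other. Condition on everything outside these two groups. In this paragraph, $T_i$ stands for its projection on $H_b$.

Note that $(M_j\cdot M_{j'})^2=(M_j\otimes M_j)\cdot(M_{j'}\otimes M_{j'})$. By \eqref{eq:xi}, the diagonal part $\beta^2\sum_i\xi_i\otimes\xi_i$ of each tensor tends to zero in $L^2$. Therefore
\begin{equation}\label{eq:cross}
\EE(M_j\cdot M_{j'})^2=\beta^4\sum_{i\ne i'\in I_j}\ \sum_{l\ne l'\in I_{j'}}\EE\{(\xi_i\otimes\xi_{i'})\cdot(\xi_l\otimes\xi_{l'})\}+o(1).
\end{equation}
Let $Q_i$ be the operator that subtracts the expectation over observation $i$. These operators are commuting orthogonal projections in $L^2$, and
\[
\xi_i\otimes\xi_{i'}=Q_iQ_{i'}(f_if_{i'}\,T_i\otimes T_{i'}).
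\]
This tensor depends only on observations $i,i'$ and the group $I_{j'}$. The other tensor depends only on $l,l'$ and the group $I_j$. They are therefore independent given the four observations $i,i',l,l'$.

Let $\phi$ and $\psi$ be the conditional expectations of $f_if_{i'}$ and $f_lf_{l'}$ given those four observations. Moving each pair of projections to the other factor, the summand in \eqref{eq:cross} equals
\[
\EE\bigl\{Q_iQ_{i'}(\phi\,T_i\otimes T_{i'})\cdot Q_lQ_{l'}(\psi\,T_l\otimes T_{l'})\bigr\}
=\EE\bigl\{(Q_lQ_{l'}\phi)(Q_iQ_{i'}\psi)(T_i\cdot T_l)(T_{i'}\cdot T_{l'})\bigr\}.
\]
For fixed $i,i'$, the variables $Q_lQ_{l'}\phi$, indexed by unordered pairs $\{l,l'\}$, are distinct terms in the Hoeffding decomposition of $f_if_{i'}$ with respect to $I_{j'}$. By Bessel's inequality, their second moments have a bounded sum. The same holds with the groups exchanged. The Cauchy--Schwarz inequality now gives
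\[
\sum_{i,i',l,l'}\EE\bigl|(Q_lQ_{l'}\phi)(Q_iQ_{i'}\psi)\bigr|\lesssim N^2 .
\]

By Lemma~\ref{lem:basic}(a) and \eqref{eq:sizes}, every moment of $T_i\cdot T_l/\sqrt k$ is bounded. So both inner products are at most $N^{1/8}\sqrt k$ in modulus, except on an event whose probability is smaller than any power of $N$. That event is negligible by H\"older's inequality. By \eqref{eq:beta},
\[
\EE(M_j\cdot M_{j'})^2\lesssim\beta^4N^{9/4}k+o(1)\lesssim N^{-3/4}+o(1).
\]

\paragraph{Conclusion.}
Let $\omega_b=\alpha/(\nu a_b/t+\alpha^2c_b)$. By \eqref{eq:mean},
\[
u_b^+=\omega_b\Bigl(\frac{\alpha\theta_b}{\delta}+\frac N{Jn}\sum_jM_j\Bigr)+o_P(\delta^{-1/2})
\]
in norm. The estimates above give, in probability,
\[
\|u_b^+\|_\op\to0,\qquad u_b^+\cdot\theta\to\omega_b\alpha,\qquad\|u_b^+\|^2\to\omega_b^2(\alpha^2c_b+\nu a_b/t).
\]
Both of the last two limits equal $q/(a_b/t+c_bq)$. Summing over $b$ proves the theorem.\qed

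\section{Proof of Theorem~\ref{thm:init}}\label{app:init}

\paragraph{Step 1.}
The map $\Gamma\mapsto\gamma_t(\Gamma/(1+\Gamma))$ is non-decreasing, and its ratio to $\Gamma$ decreases strictly from $t\lambda>1$ to zero. Its iterates from any positive value thus converge to a fixed point $2\bar\Gamma>0$, which does not depend on $\kappa$.

With the true pilot labels, the first vector is $\gamma_\kappa(1)$-calibrated by Theorem~\ref{thm:update}. Given $\kappa$, choose enough rounds for the iterates from $\gamma_\kappa(1)$ to exceed $\bar\Gamma$. Then divide the main set into so many groups that every round uses at least $tN$ observations. Since $\gamma_t$ is non-decreasing in $t$, the final vector $u\in\cE$ is calibrated at a level above $\bar\Gamma$. If $\sigma$ is the norm of the projection of $\theta$ on $\cE$, then
\[
\sigma^2\ge(u\cdot\theta)^2/\|u\|^2\ge\bar\Gamma
\]
with probability tending to one. Condition on such an $\cE$.

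\paragraph{Step 2.}
The following case of Theorem~1 of \citet{adamczak} is used. Let $U_1,\ldots,U_{n_1}$ be independent vectors in $\mR^{n_0}$, with $n_0\le n_1$ and $\|U_i\|^2\le(n_0n_1)^{1/2}$. Suppose that their projections on unit vectors have sub-exponential norm at most $\psi$. Then, for absolute constants $c,C>0$, with probability at least $1-2e^{-c\sqrt{n_0}}$,
\[
\Bigl\|\frac1{n_1}\sum_i(U_iU_i'-\EE U_iU_i')\Bigr\|_\op\le C(1+\psi)^2\sqrt{n_0/n_1}.
\]

Embed $\cE$ in $\mR^{n_0}$. Lemma~\ref{lem:basic}(a) gives $\psi\lesssim1+\sigma$. Since $\sigma^2\lesssim\sqrt N$, Markov's inequality bounds the probability of truncation by $O((\kappa/\zeta)^{1/2})$. By the Cauchy--Schwarz inequality, the bias due to truncation is $\lesssim(1+\sigma^2)(\kappa/\zeta)^{1/4}$. With probability tending to one, the empirical second moment is therefore within a constant multiple of this quantity of $\EE(u\cdot T)^2$, uniformly over unit vectors $u\in\cE$.

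By \eqref{eq:second}, the maximum of $\EE(u\cdot T)^2$ over these vectors is at least $1+\sigma^2-o(1)$. For a small enough constant $\kappa$, the leading eigenvector $u=(v,V)$ thus satisfies
\begin{equation}\label{eq:pca}
(u\cdot\theta)^2+(1+K^2/4)\|Vm\|^2\ge\bar\Gamma/2 .
\end{equation}

\paragraph{Steps 3 and 4.}
Since $\tr V^2\le2$ and $\|\Theta\|_\op\le\varepsilon_N$, deleting the large eigenvalues changes $u\cdot\theta$ by at most $\sqrt{\varepsilon_N}$. Also, $\|Vm\|^2\le2\max_e(e'm)^2$, where $e$ runs over the eigenbasis. By \eqref{eq:pca}, some candidate has squared inner product at least $3\Gamma_*$ with $\theta$, for a constant $\Gamma_*>0$ depending only on $\bar\Gamma$ and $K$.

All candidates have norm at most one and operator norm at most $\sqrt{\varepsilon_N}$. Consider bounded vectors $u,\tilde u$ with vanishing operator norms, independent of a set $I$ of order $N$ observations. Polarization of \eqref{eq:second} gives
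\begin{equation}\label{eq:validate}
\rho_I(u,\tilde u)=(u\cdot\theta)(\tilde u\cdot\theta)+o_P(1)(1+|u\cdot\theta|)(1+|\tilde u\cdot\theta|).
\end{equation}
The normalized sampling error has fourth moment $O(N^{-2})$, so \eqref{eq:validate} holds with $u=\tilde u$ simultaneously for the $O(N)$ candidates. The selected candidate therefore satisfies $\hat\rho\ge2\Gamma_*$ with probability tending to one, and $(u\cdot\theta)^2/\hat\rho\to1$ in probability.

The random vector $(e,0)$ of Step~4 has inner products $o_P(1)$ with $u$ and $\theta$. Hence $|u_*\cdot\theta|\to\Gamma_*$, $\|u_*\|^2\to\Gamma_*$, and $\|u_*\|_\op\to0$, in probability.\qed

\section{Proof of the Lower Bound in Theorem~\ref{thm:main}}\label{app:lower}

It suffices to treat $\eta>0$. Indeed, the sign of any clustering can be chosen to minimize the error on the disclosed labels. These form an independent random subset, so the error fractions on the labelled and unlabelled observations both equal the overall fraction up to $O_P(N^{-1/2})$. Hence $R_N(\eta)\le R_N(0)+o(1)$, and one may let $\eta\downarrow0$.

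\paragraph{The prior.}
If $a_b=0$, then $\delta_b$ is bounded. In that case, fix $\theta_b$ in one elementary subspace, with $\|\theta_b\|^2=\delta_b$. If this is a subspace of matrices, take all non-zero eigenvalues of equal modulus and the rank within one of the largest possible. If $a_b>0$, let $\theta_b\sim\cN(0,(\delta_b/k_b)I)$, independently over blocks. Call the resulting law $\Pi_0$.

A random block has $k_b\gtrsim N$. In an elementary subspace of dimension $k$ within it, the coordinates have variance $\delta_b/k_b\lesssim(Nk)^{-1/2}$. An array of independent standard normal variables has operator norm of the order of the square root of its longer side. Since $D=O(N)$, it follows that, with probability tending to one, the mean parts are bounded and each matrix part has operator norm $O(\varrho^{-1/4})$, where $\varrho$ is the largest rank in its subspace. The fixed blocks obey the same bounds. For large $K$, both $\cT_N$ and the convex set
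\[
\cC=\{\|\theta_b\|^2\le2\delta_b\text{ for all }b,\ \|m\|\le K,\ \tr\Theta^4\le K,\ \|\Theta\|_\op\le\varepsilon_N\}
\]
therefore have $\Pi_0$-probability tending to one.

Let $\chi(\theta)=\{1-N\operatorname{dist}(\theta,\cC)\}_+$, and let the prior $\Pi$ be proportional to $\chi^2\Pi_0$. Then $\Pi(\cT_N)\to1$, so it suffices to bound the Bayes error for one unlabelled observation from below. The support of $\Pi$ is convex and satisfies the bounds defining $\cC$, up to constant factors.

Additional data can only lower the Bayes error. Let $\cD$ consist of $n$ other observations $(w_i,s_i)$ and the vector $\omega\theta+\mathsf W_\omega$, where $\mathsf W$ is an independent standard Brownian motion in $H$. The values $n\in[N,N+\sqrt N+1]$ and $\omega\in[0,\sqrt N]$ will be chosen below.

\paragraph{Linearity of the posterior mean.}
Fix a random block $b$. Given $\cD$, the $n$ labels, and the other blocks, the density of $\theta_b$ is Lipschitz with compact support. Its logarithmic gradient thus has conditional mean zero. This gradient is
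\[
-\Bigl(\frac{k_b}{\delta_b}+n\Bigr)\theta_b+\sum_iz_i(T_i)_b
+\Bigl[\frac{2\nabla_b\chi}{\chi}+(\mathsf W_\omega)_b+\sum_i\{\dot\ell_{b,i}-z_i(T_i)_b+\theta_b\}\Bigr].
\]
The first two terms in brackets have mean squared norms $o(N^2)$ and $\omega k_b$. Given $\theta$, the summands of the third are independent and centred, and each has mean squared norm $o(k_b)$ by Lemma~\ref{lem:basic}(c). The bracket is therefore $o(\sqrt{Nk_b})=o(k_b/\delta_b)$ in $L^2$. It follows that
\begin{equation}\label{eq:linear}
\EE(\theta_b\mid\cG)=\frac1{k_b/\delta_b+n}\sum_i\EE(z_i\mid\cG)(T_i)_b+o_{L^2}(1),
\end{equation}
whenever $\cG$ is generated by $\cD$ and, possibly, by the labels and some blocks other than $b$. This holds uniformly in $n$ and $\omega$. The right-hand side is bounded in $L^2$, because $\EE\|\sum_iz_i(T_i)_b\|^2\lesssim N^2\delta_b+Nk_b$.

\paragraph{Concentration of inner products.}
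Let $\hat\theta$ and $C$ be the posterior mean and covariance given $\cD$. A superscript $+$ will indicate that one further observation $(w,s)$, with label $z$, has been included. The quantity $\EE\|\hat\theta\|^2$ is bounded. Its increment in $n$ is $\EE\|\hat\theta^+-\hat\theta\|^2$. Its derivative in $\omega$ is $\EE\|C\|_F^2$, by the standard identity for a Gaussian channel; this use of it follows \citet{eldan}. By averaging, $n\le N+\sqrt N$ and $\omega$ can be chosen so that
\begin{equation}\label{eq:conc}
\EE\|\hat\theta^+-\hat\theta\|^2+\EE\|C\|_F^2\to0 .
\end{equation}
For independent posterior draws $\theta,\tilde\theta$, the conditional variances of $\theta\cdot\tilde\theta$ and $\theta_b\cdot\hat\theta_b$ are $\|C\|_F^2+2\hat\theta\cdot C\hat\theta$ and $\hat\theta_b\cdot C\hat\theta_b$. Hence
\begin{equation}\label{eq:overlap}
\theta\cdot\tilde\theta=\|\hat\theta\|^2+o_P(1),\qquad\theta_b\cdot\hat\theta_b=\|\hat\theta_b\|^2+o_P(1).
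\end{equation}

\paragraph{The predictive distribution.}
Let $\Lambda_\theta$ be the density of $\cN(m,I+\Theta)$ with respect to $\cN(0,I)$. The next lemma replaces a mixture of these laws by a single law, even when $\|\theta\|\to\infty$.

\begin{Lem}\label{lem:pred}
Let $\theta,\tilde\theta$ be independent draws from a sequence of laws, and let $u$ be a bounded non-random sequence. Suppose that the conditions $\|m\|=O(1)$, $\tr\Theta^4=O(1)$, and $\|\Theta\|_\op\to0$ hold uniformly on the supports, and also hold for the two parts of $u$. Suppose further that $\theta\cdot\tilde\theta$ and $\theta\cdot u$ both equal $\|u\|^2+o_P(1)$, and that
\[
\EE e^{4|\theta\cdot\tilde\theta|}+\EE e^{|\theta\cdot u|}=O(1).
\]
Then $\EE\Lambda_\theta-\Lambda_u\to0$ in $L^2(\cN(0,I))$.
\end{Lem}

\begin{proof}
The Hermite coefficients of $\Lambda_\theta$ have generating function $y\mapsto\exp(y'm+y'\Theta y/2)$. The component of degree $j$ is thus a linear function of the tensors $\theta^{\otimes i}$, $i\le j$, with operator norm bounded in terms of $j$ alone. By uniform integrability,
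\[
\|\EE\theta^{\otimes i}-u^{\otimes i}\|^2=\EE(\theta\cdot\tilde\theta)^i-2\EE(\theta\cdot u)^i+\|u\|^{2i}\to0 .
\]
So each fixed Hermite component of $\EE\Lambda_\theta-\Lambda_u$ tends to zero.

It remains to control the high degrees. Because the means are bounded, a Gaussian integral gives
\[
\langle\Lambda_\theta,\Lambda_{\tilde\theta}\rangle\lesssim\det(I-\Theta\tilde\Theta)^{-1/2}\lesssim e^{\theta\cdot\tilde\theta}.
\]
The second bound uses the logarithmic series and $\|\Theta\tilde\Theta\|_F^4\le\tr\Theta^4\tr\tilde\Theta^4$. Replacing $(m,\Theta)$ by $(\sqrt2m,2\Theta)$ multiplies the component of degree $j$ by $2^{j/2}$, and changes the bound to $e^{4\theta\cdot\tilde\theta}$. The components of $\EE\Lambda_\theta$ above degree $j$ therefore have total squared norm $O(2^{-j})$, uniformly in $N$. The same holds for $\Lambda_u$.
\end{proof}

To obtain the exponential moments, let $\cG$ be generated by $\cD$, the $n$ labels, and the blocks with $c_b>0$, whose norms are bounded. By \eqref{eq:linear}, $\bar\theta=\EE(\theta\mid\cG)$ is bounded in $L^2$.

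Consider the negative log-density, given $\cG$, of the blocks with $c_b=0$. The function $-\log\chi$ and the term from the Gaussian channel are convex. Each form $(w_i-z_im)'(I+z_i\Theta)^{-1}(w_i-z_im)$ is jointly convex in $(m,\Theta)$. The log-determinants contribute a Hessian of norm $O(N)$, whereas the prior precisions satisfy $k_b/(N\delta_b)\to\infty$. The negative log-density thus remains convex after subtracting $\sum_{b:c_b=0}k_b\|\theta_b\|^2/(4\delta_b)$.

By \citet{brascamp}, a log-concave multiple of a Gaussian density has covariance at most that of the Gaussian. Applying this to exponential tilts gives
\[
\EE\{e^{u\cdot(\theta-\bar\theta)}\mid\cG\}\le\exp\Bigl(\sum_{b:c_b=0}\delta_b\|u_b\|^2/k_b\Bigr).
\]
The exponent is $O(1/N)$ whenever $\|u_b\|^2\lesssim\delta_b$ for all $b$.

Fix $C_0$, and condition the posterior given $\cD$ on the event $\{\|\bar\theta\|\le C_0\}$. Applying the last bound to each of two independent draws in turn gives $\EE e^{4|\theta\cdot\tilde\theta|}\lesssim e^{4C_0^2}$. Similarly, $\EE e^{|\theta\cdot\hat\theta|}\lesssim e^{C_0\|\hat\theta\|}$. Relation \eqref{eq:overlap} survives the conditioning whenever the event has posterior probability at least $1/2$. If also $\|\hat\theta\|\le C_0$, Lemma~\ref{lem:pred} applies with $u=\hat\theta$, and again with all signs reversed. The events excluded have probability $O(C_0^{-2})$. Letting $C_0\to\infty$ shows that the law of $(z,w)$ given $\cD$ is within $o_P(1)$, in total variation, of model \eqref{eq:model} with parameter $\hat\theta$.

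Since $\|\hat\theta\|=O_P(1)$ and $\|\hat\theta\|_\op\to0$, expanding the inverse and the log-determinant and using Lemma~\ref{lem:basic}(a) gives
\[
\log\Lambda_{\pm\hat\theta}(w)=\pm\hat\theta\cdot T(w)-\tfrac12\|\hat\theta\|^2+o_P(1).
\]
Two conclusions follow. First, with $f$ the posterior rule,
\begin{equation}\label{eq:post}
\EE(z\mid\cD^+)=f(\hat\theta\cdot T(w),s)+o_P(1).
\end{equation}
Second, by Lemma~\ref{lem:basic}(b), the Bayes error for an unlabelled observation is $\EE\Phi(-\|\hat\theta\|)+o(1)$.

\paragraph{The fixed point.}
Put $X_b=\|\hat\theta_b\|^2$ and $X=(X_b)$. This vector is tight, and $X^+-X\to0$ in probability by \eqref{eq:conc}. Let $\varphi$ be continuous with compact support, and let $b$ be a random block.

Take the inner product of \eqref{eq:linear}, for $\cG=\cD^+$, with $\varphi(X^+)\hat\theta_b^+$, and take expectations. On the right, $\hat\theta_b^+$ may be replaced by $\theta_b$, because the other factors are $\cD^+$-measurable. The $n+1$ observations are exchangeable, so
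\[
(a_b+c_b)\,\EE\{\varphi(X^+)X_b^+\}=\EE\Bigl\{\varphi(X^+)\,\EE(z\mid\cD^+)\,\frac{\theta_b\cdot T(w)}{\delta_b}\Bigr\}+o(1).
\]
The last factor is bounded in $L^2$. Hence $X^+$ may be replaced by $X$, and \eqref{eq:post} may be inserted.

Now condition on $(\theta,\cD,z)$, and put $\Gamma=\sum_bX_b$. By Lemma~\ref{lem:basic}(b) and \eqref{eq:overlap}, the variables $\hat\theta\cdot T(w)$ and $\theta_b\cdot T(w)/\delta_b$ are asymptotically jointly normal. Their means are $z\Gamma$ and $z$, the first has variance $\Gamma$, and their covariance is $c_bX_b$. With $q=\eta+(1-\eta)F(\Gamma)$, Gaussian integration by parts gives
\[
(a_b+c_b)\,\EE\{\varphi(X)X_b\}=\EE\b\bigl[\varphi(X)\{q+(1-q)c_bX_b\}\bigr]+o(1).
\]

Since $\varphi$ is arbitrary, every limit law of $X$ satisfies $X_b=q/(a_b+c_bq)$ almost surely. The same equation holds for the fixed blocks, where $a_b=0$ and $X_b\to1/c_b$. Thus $\Gamma=\gamma(q)$, and $q$ is a positive solution of \eqref{eq:fp}. By uniqueness, $\|\hat\theta\|^2\to\Gamma_\eta$ in probability. The Bayes error therefore tends to $\Phi(-\sqrt{\Gamma_\eta})$, which proves the lower bound.\qed

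\end{document}
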